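# The Minimax Cost of Learning from a Near-Expert Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must one trajectory of a behavior policy be before a near-optimal policy can be learned from it? For discounted tabular MDPs with $S$ states, effective horizon $H$ and single-policy concentrability $C^\star$, the known guarantee has leading term $SC^\star H^3/\varepsilon^2$, which matches the lower bound for independent samples. We determine the minimax sample complexity for a trajectory, up to logarithmic factors, jointly in $S$, $H$, $\varepsilon$, every $C^\star\ge1$ and the mixing time $t_{\mathsf{mix}}$ of the behavior chain. The mixing time enters the leading term, which passes through five regimes as $C^\star$ grows. Three of them concern near-expert data and arise from the stationarity of the data distribution. The known leading term is sharp exactly when $C^\star t_{\mathsf{mix}}\gtrsim H$ and $C^\star-1\gtrsim1/H$. The estimator that attains our lower bound knows neither $C^\star$ nor $t_{\mathsf{mix}}$, but it is not computationally efficient.

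## 1 Introduction

In offline reinforcement learning (RL), the data often form a single Markovian trajectory generated by a fixed behavior policy. Two parameters describe their quality. The concentrability coefficient $C^\star\ge1$ measures how well the stationary distribution of the trajectory covers an optimal policy, with $C^\star=1$ corresponding to expert data. The mixing time $t_{\mathsf{mix}}$ measures how quickly that distribution is reached. This paper studies how the two interact.

### 1.1 Motivation

Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For pessimistic Q-learning with variance reduction, Yan, Li, Chen and Fan (2022, Theorem 2) give the sample complexity

$$
\widetilde O\left(\frac{SC^\star H^3}{\varepsilon^2}+\frac{SC^\star H^4}{\varepsilon}+\frac{(S+H)C^\star H^2t_{\mathsf{mix}}}{\varepsilon}\right). \tag{1.1}
$$

They regard the first term as unimprovable because it matches the lower bound of Rashidinejad et al. (2021) for independent samples. They also ask for the optimal dependence on $t_{\mathsf{mix}}$. The comparison with independent samples leaves out two features of a trajectory.

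- *Mixing constrains the MDP.* An optimal policy can always imitate the behavior policy for a while. If the latter mixes quickly, no state is much worse than a typical state in the data. Hard instances with a bad absorbing state are then unavailable.

- *Stationarity constrains near-expert data.* When $C^\star$ is close to one, the data distribution is the optimal occupancy distribution plus a small remainder. Under independent sampling this remainder is arbitrary. On a trajectory it must be a nearly conserved flow.

### 1.2 Main contributions

For $C\ge1$ and $\tau\ge1$, put $\kappa=C-1$ and $\bar\tau=\min\{H,\tau\}$, and define

$$
\Gamma=\min\Big\{1,\ \kappa+\bar\tau\min\{\kappa,1/H\}\Big\},\qquad \Phi(C,\tau)=C\,\min\{H,C\tau\}\,\Gamma. \tag{1.2}
$$

We prove that the minimax sample complexity over instances with $C^\star\le C$ and $t_{\mathsf{mix}}\le\tau$ is

$$
\widetilde\Theta\left(\frac{SH^2\,\Phi(C,\tau)}{\varepsilon^2}+\frac{SCH(H+\tau)}{\varepsilon}\right). \tag{1.3}
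$$

The table gives the leading term for $\tau\le H$. For $\tau>H$, replace $\tau$ by $H$.

| Quality of the data | Leading term, in units of $S/\varepsilon^2$ |
|---|---|
| $0\le C-1\le 1/H$ | $(C-1)\,\tau^2H^2$ |
| $1/H\le C-1\le\tau/H$ | $\tau^2H$ |
| $\tau/H\le C-1\le1$ | $(C-1)\,\tau H^2$ |
| $2\le C\le H/\tau$ | $C^2\tau H^2$ |
| $C\ge\max\{2,H/\tau\}$ | $CH^3$ |

- *The value of near-expert data.* The first three rows quantify the benefit of approaching the expert. They include a quadratic dependence on the mixing time, and a plateau on which better data bring no saving.

- *How far (1.1) can be improved.* Its first term is sharp if and only if $C\tau\gtrsim H$ and $(C-1)H\gtrsim1$. For bounded $\tau$ and $1<C\le2$, the true leading term lies a factor $H$ below the lower bound for independent samples. The optimal mixing cost in the lower-order term is $SCH\tau/\varepsilon$, at least a factor $H$ below that in (1.1).

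- *Adaptivity.* One estimator attains (1.3) for all $C$ and $\tau$ simultaneously. No policy other than the behavior policy is assumed to mix.

## 2 Models and assumptions

**Discounted MDPs.** The state space $\mathcal S$ has $S\ge3$ elements and the action space $\mathcal A$ has $A$ elements. The transition kernel is $P$, the rewards $r(s,a)\in[0,1]$ are deterministic, and $\gamma\in[1/2,1)$. We write $V^\pi$, $V^\star$ and $Q^\star$ for the usual value functions. Given a test distribution $\rho$, the occupancy distribution of a policy $\pi$ is

$$
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid s_0\sim\rho,\pi).
$$

**Sampling mechanism.** An *instance* is a tuple $I=(P,r,\pi_{\mathsf b},\rho)$, where $\pi_{\mathsf b}$ is a stationary behavior policy. The learner knows $\gamma$ and $\rho$. It observes $T$ consecutive transitions $(s_t,a_t,r_t,s_{t+1})$, $0\le t<T$, generated by $\pi_{\mathsf b}$ from an arbitrary initial distribution. It returns a stationary, possibly randomized, policy $\widehat\pi$. The assumptions are those of Yan et al. (2022).

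**Assumption 1.** The chain $(s_t,a_t)$ is uniformly ergodic, with stationary distribution $\mu$.

Transient states are allowed. The mixing time $t_{\mathsf{mix}}$ is the least $t$ such that, from every initial pair, the law of $(s_t,a_t)$ is within total variation $1/4$ of $\mu$.

**Assumption 2.** For some deterministic optimal policy $\pi^\star$, the coefficient $C^\star=\max_{s,a}d^{\pi^\star}(s,a)/\mu(s,a)$ is finite, where $0/0=0$.

We choose $\pi^\star$ to minimize this coefficient and write $d^\star=d^{\pi^\star}$.

**Minimax risk.** Define

$$
\mathcal R_T(C,\tau)=\inf_{\widehat\pi}\ \sup\ \mathbb E\big[V^\star(\rho)-V^{\widehat\pi}(\rho)\big].
$$

The supremum is over all instances with $C^\star\le C$ and $t_{\mathsf{mix}}\le\tau$, and over all initial distributions.

**Remark 1.** Independent sampling from an arbitrary distribution is not the case $t_{\mathsf{mix}}=1$ of this model. Here $\mu$ and $t_{\mathsf{mix}}$ come from a policy acting in the same MDP. The savings in (1.3) are due to this link between the data and the dynamics.

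## 3 A minimax lower bound

### 3.1 Hard instances

We use three families. Each hides one correct action at each of about $S$ states, which we call leaves.

**Noisy decisions.** A rewarding state occasionally leads to a leaf. There, the wrong action slightly raises the chance of a long unrewarded spell. To distinguish the actions, the data must contain extra visits to the leaves, and hence extra unrewarded time. Near-expert coverage can absorb this time in two ways: through the slack $C-1$, or through a test distribution that sometimes starts in the unrewarded state. These give the two summands of $\Gamma$.

**Slow discovery.** Some leaves carry noticeable stationary mass but are entered so rarely that the trajectory misses them.

**Unknown recovery.** A mistake at an unseen leaf leads to a trap. The behavior policy would leave the trap at once, but the data never show how.

### 3.2 Theoretical guarantees

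**Theorem 1.** *Let $C\ge1$, let $\tau\ge8$ be an integer, and let $A\ge2H$. For every $T\ge1$,*

$$
\mathcal R_T(C,\tau)\ \gtrsim\ H\min\left\{1,\ \sqrt{\frac{S\,\Phi(C,\tau)}{T}}+\frac{SC(H+\tau)}{T}\right\}.
$$

*This holds even if the trajectory starts from its stationary distribution.*

The proof is in Appendix B. Only the last family needs $A\ge2H$. In particular, three actions suffice for the square-root term once $T\ge S\bar\tau/\Gamma$.

## 4 An estimator that attains the lower bound

### 4.1 Algorithm

The estimator discards the instances that fail two tests. Among the survivors, it selects one with nearly the best error guarantee. Fix $\delta\in(0,1)$ and set $\iota=\log(12SAT/\delta)$.

**Testing visit counts.** Let $N(s)=|\{t<T:s_t=s\}|$. For a candidate instance with behavior state kernel $P_{\mathsf b}$, define

$$
f_s=\sum_{t\ge0}\big(P_{\mathsf b}^t(\cdot,s)-\mu(s)\big),\qquad m_s=\max f_s-\min f_s.
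$$

The first test requires

$$
|N(s)-T\mu(s)|\le3\sqrt{m_sT\mu(s)\iota}+2m_s\iota\qquad\text{for all }s. \tag{4.1}
$$

**Testing transitions.** Let $K_s$ denote expectation over one behavior transition $(s,a,r,s')$ from $s$ in the candidate instance. Let $\mathcal F$ consist of all functions

$$
\varphi(s,a,r,s')=\tfrac1{12}\Big[c_1(s)+c_2(s)r+c_3(s)U_1(s')+\mathbf 1\{a=\pi(s)\}\big(c_4(s)+c_5(s)r+c_6(s)U_2(s')\big)\Big],
$$

where $\pi$ is a deterministic policy and $c_1,\dots,c_6,U_1,U_2$ map $\mathcal S$ to $[-1,1]$. Thus $|\varphi|\le1/2$. The second test requires, for all $\varphi\in\mathcal F$ and $\varsigma\in\{-1,1\}$,

$$
\sum_{t<T}\Big\{\varsigma\log\big(1+\varphi(s_t,a_t,r_t,s_{t+1})\big)-K_{s_t}\big[(1+\varphi)^\varsigma-1\big]\Big\}\le11S\iota. \tag{4.2}
$$

**Selecting an instance.** Using the instance's own $C^\star$ and $t_{\mathsf{mix}}$, define

$$
\mathsf{err}(I)=H\sqrt{\frac{S\,\Phi(C^\star,t_{\mathsf{mix}})\,\iota^3}{T}}+\frac{SC^\star H(H+t_{\mathsf{mix}})\,\iota}{T}.
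$$

> **Algorithm 1.**
> 1. Collect all instances that have the given $\rho$, satisfy Assumptions 1 and 2, and pass (4.1) and (4.2).
> 2. Choose one whose $\mathsf{err}$ is at most twice the infimum over this collection.
> 3. Return its policy $\pi^\star$. If the collection is empty, return any policy.

### 4.2 Theoretical guarantees

**Theorem 2.** *Let the true instance $I$ satisfy Assumptions 1 and 2, and let $T\ge4$. With probability at least $1-\delta$, the output of Algorithm 1 obeys*

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim\mathsf{err}(I).
$$

The proof, in Appendices C and D, compares each policy's value with the long-run value of the behavior policy. For near-expert data, the errors in estimating the two nearly cancel. The quantity $\Phi$ bounds the variance that remains, up to logarithmic factors and a lower-order term.

Taking $\delta=1/T$ and combining the two theorems gives the following.

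**Corollary 1.** *Under the conditions of Theorem 1, there is an absolute constant $c>0$ such that, for all $0<\varepsilon\le cH$, the least $T$ with $\mathcal R_T(C,\tau)\le\varepsilon$ is given by (1.3).*

## 5 Related works

**Offline RL and imitation learning.** For independent samples, Rashidinejad et al. (2021, Theorem 7) prove a lower bound of order $S(C^\star-1)H^3/\varepsilon^2+SH^2/\varepsilon$. Li et al. (2024) attain $\widetilde O(SC^\star H^3/\varepsilon^2)$ at every accuracy level. Our Theorem 2 goes below that lower bound when mixing is fast. When mixing is slow and $C^\star-1\le1/H$, our Theorem 1 exceeds its leading term by a factor $H$. Our last two families use the missing-mass idea of Rajaraman et al. (2020).

**Mixing assumptions.** Wang, Blanchet and Glynn (2023) obtain the scaling $t_{\mathsf{mix}}H^2/\varepsilon^2$ for mixing MDPs with a generative model. Zurek, Zamir and Chen (2025) give average-reward offline guarantees in terms of the target policy's bias span and hitting radius. They also identify the recovery obstruction that underlies our trap. These works constrain the optimal policy or all policies, whereas we constrain only the behavior policy.

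For a single trajectory, Peng (2026a,b) and Lee, Ryu and Aggarwal (2026) give bounds based on hitting or cover times and the smallest stationary probability. They do not treat single-policy coverage.

**Techniques.** Estimation by testing follows the approach of Le Cam and Birgé; see Birgé (2006). Comparison with a baseline policy appears in Petrik, Ghavamzadeh and Chow (2016) and Cheng et al. (2022). Our linearization uses the importance-weighted Bellman error from off-policy evaluation (Kallus and Uehara, 2022) and total-variance arguments (Azar, Munos and Kappen, 2013). The main new ingredient in the upper bound is the variance estimate in Lemma 4.

## 6 Discussion

Formula (1.3) settles, up to logarithmic factors, how far (1.1) can be improved by any algorithm. It also answers the question of Yan et al. (2022) about the mixing time, which turns out to affect both terms.

Algorithm 1 searches over models and uses $\rho$. We do not know whether a polynomial-time algorithm, let alone a form of Q-learning, attains the three near-expert rates. The exact logarithmic factors also remain open, as does the lower-order term when both $A$ and $t_{\mathsf{mix}}$ are much smaller than $H$.

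## A Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A measure on state-action pairs and its state marginal share a symbol. We write $\mathrm{sp}(y)=\max y-\min y$ and $V^{\mathsf b}=V^{\pi_{\mathsf b}}$, and we let $P_\star$ be the state kernel of $\pi^\star$.

For a nonnegative measure $\nu$ on pairs, $\mathbb E_\nu$ integrates over $(s,a)\sim\nu$ and $s'\sim P(\cdot\mid s,a)$. Inside it, $y$ and $y'$ stand for $y(s)$ and $y(s')$. The Bellman error of a function $V$ is

$$
\psi_V(s,a,r,s')=r+\gamma V(s')-V(s).
$$

Any two rows of $P_{\mathsf b}^t$ are within total variation $2^{-\lfloor t/t_{\mathsf{mix}}\rfloor}$ of each other, and hence of $\mu$ (Levin and Peres, 2017, Chapter 4). Summing over $t$ gives

$$
m_s\le2t_{\mathsf{mix}},\qquad \mathrm{sp}(V^{\mathsf b})\le2t_{\mathsf{mix}}. \tag{A.1}
$$

Let $P_0$ be a state kernel, let $d=(1-\gamma)\rho_0+\gamma dP_0$ for a distribution $\rho_0$, and put $\mathcal Dy=y-\gamma P_0y$. Direct expansion gives

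$$
\langle d,\mathcal Dy\rangle=\frac{\langle\rho_0,y\rangle}H,\qquad
2\langle d,y\,\mathcal Dy\rangle=\frac{\langle\rho_0+d,y^2\rangle}H+\gamma\sum_{s,s'}d(s)P_0(s,s')\big(y(s')-y(s)\big)^2. \tag{A.2}
$$

## B Analysis for the lower bound (Theorem 1)

### B.1 Preliminary facts

In every family, the hidden actions $\omega$ are independent and uniform, and the trajectory starts in stationarity. Neither $\rho$ nor $P_{\mathsf b}$ depends on $\omega$. With $n\asymp S$ leaves, the error rate of a policy $\pi$ is

$$
\lambda=\frac1n\sum_{i=1}^n\big(1-\pi(\omega_i\mid i)\big).
$$

**Lemma 1.** *Let $\zeta\in[4/\tau,1]$. Suppose a state $o$ satisfies $P_{\mathsf b}(o,o)\ge1-\zeta/8$ and $P_{\mathsf b}(s,o)\ge\zeta$ for all $s\ne o$. Then Assumption 1 holds and $t_{\mathsf{mix}}\le\tau$.*

*Proof.* We have $\mathbb P(s_{t+1}\ne o)\le(1-\zeta)\mathbb P(s_t\ne o)+\zeta/8$. After $\tau-1$ behavior steps, the mass outside $o$ is therefore at most $e^{-3.5}+1/8<1/4$. The stationary mass outside $o$ is at most $1/8$, so the two laws are within total variation $1/4$. One more step accounts for an arbitrary initial action. ∎

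### B.2 Step 1: noisy decisions

**The MDP.** There are two states $x,y$ and $n=S-2$ leaves. The reward is $1$ at $x$ and $0$ elsewhere. Fix $p,q\in(0,1/2]$ and $\Delta\in(0,1/4]$.

- At $x$, the action *stay* moves to a uniform leaf with probability $p$ and otherwise remains at $x$. The action *jump* moves to a uniform leaf. All other actions *quit* to $y$.
- At leaf $i$, action $\omega_i\in\{1,2\}$ moves to $x$ with probability $1/2+\Delta$. Every other action does so with probability $1/2-\Delta$. Otherwise the next state is $y$.
- At $y$, every action moves to $x$ with probability $q$ and otherwise remains at $y$.

The behavior policy is uniform on $\{1,2\}$ at the leaves. Both $\pi_{\mathsf b}$ and $\pi^\star$ play action $1$ at $y$.

**The cost of errors.** Put $k=1/(1+\gamma qH)$, so that $k\ge1-\gamma$. Any stationary policy has $V^\pi(y)=(1-k)V^\pi(x)$. Its average leaf value is $(1-k_\lambda)V^\pi(x)$, where

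$$
k_\lambda=1-\gamma+\gamma k\big(\tfrac12-\Delta+2\Delta\lambda\big)\le2k.
$$

Since $pk_\lambda\le\min\{k_\lambda,k\}$, *stay* has the largest continuation value at $x$. Hence

$$
V^\pi(x)\le(1-\gamma+\gamma pk_\lambda)^{-1},
$$

with equality if $\pi$ always stays. Staying at $x$ and playing $\omega_i$ at each leaf is therefore optimal.

Let $g=p/(q+1/H)$. All our choices will have $g\le1$. As $g\le pkH\le2g$,

$$
V^\star(x)-V^\pi(x)\ge\frac{2\gamma^2pk\Delta\lambda H^2}{(1+2pkH)^2}\ge\frac{gH\Delta\lambda}{50}.
$$

**Indistinguishability.** Let $\mu_\ell$ be the total stationary mass of the leaves, which does not depend on $\Delta$. By the chain rule, flipping $\omega_i$ changes the law of the data by KL divergence

$$
\frac{T\mu_\ell}{n}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\big\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)\le\frac{22T\mu_\ell\Delta^2}{n}.
$$

Take $\Delta=\min\{1/4,\sqrt{n/(44T\mu_\ell)}\}$. Pinsker's inequality bounds the total variation by $1/2$, so every learner has $\mathbb E\lambda\ge1/4$. Provided the instances belong to the class,

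$$
\mathcal R_T(C,\tau)\gtrsim H\rho(x)\,g\,\min\Big\{1,\sqrt{S/(T\mu_\ell)}\Big\}. \tag{B.1}
$$

Set $\zeta=\max\{4/\tau,1/H\}$, so that $\zeta\le1/2$ and $1/\zeta\asymp\bar\tau$. Below, a triple lists the masses of $x$, the leaves together, and $y$. The leaves always have equal masses.

**The case $C\ge96$.** Take $q=12\zeta/C$, $p=\max\{q,1/H\}$ and $\rho(x)=1$. Then $q\le\zeta/8$ and $p\le\zeta$. At $x$, the behavior policy quits with probability $\zeta$ and otherwise stays. Lemma 1 applies with $o=y$, and

$$
\mu\propto\Big(1,\ (1-\zeta)p,\ \frac{\zeta+(1-\zeta)p/2}{q}\Big),\qquad\text{so that}\quad\frac4C\le\mu(x)\le\frac{12}C.
$$

It follows that $\mu(x,\text{stay})\ge2/C$, $\mu(i,\omega_i)\ge p/(Cn)$ and $\mu(y)\ge7/8$. Since $d^\star(i)\le p/n$, we have $C^\star\le C$. Moreover,

$$
g\in[1/2,1],\qquad \mu_\ell\le\frac{12p}C\lesssim\frac1{C\min\{H,C\tau\}}=\frac1\Phi.
$$

So (B.1) gives $\mathcal R_T\gtrsim H\min\{1,\sqrt{S\Phi/T}\}$.

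**The case $1<C\le2$.** Take $q=\zeta$ and

$$
p=\tfrac1{32}\max\big\{\kappa\zeta,\ \min\{\kappa,1/H\}\big\},
$$

so that $p\le\min\{\kappa,\zeta\}/32$. At $x$, the behavior policy jumps with probability $3p/(1-p)\le\kappa/8$ and otherwise stays. It therefore leaves $x$ with probability $4p$. Lemma 1 applies with $o=x$, and

$$
\mu\propto(1,\ 4p,\ 2p/\zeta),\qquad \mu(x)\ge7/8.
$$

The choice of $\rho$ depends on which term defines $p$. Both cases use $(1+\kappa/8)/(1-\kappa/8)\le1+\kappa$.

(i) Suppose $p=\kappa\zeta/32$. Take $\rho(x)=1$. Then $4p+2p/\zeta\le\kappa/8$, so $\mu(x,\text{stay})\ge1/(1+\kappa)$. Also $d^\star(i)\le p/n\le\mu(i,\omega_i)$ and $d^\star(y)\le p/(2\zeta)\le\mu(y)$. Hence $C^\star\le C$.

(ii) Suppose $p=\min\{\kappa,1/H\}/32$. Let $d$ be the distribution proportional to $(1,p,2p/\zeta)$, and define $\rho=H(d-\gamma dP_\star)$. With the same normalization as $d$,

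$$
dP_\star\propto\Big(1+p\big(\tfrac32+\Delta\big),\ \ p,\ \ \frac{2p}\zeta-p\big(\tfrac32+\Delta\big)\Big).
$$

Thus $\rho$ is a probability distribution, $\rho(x)\ge(1-2pH)d(x)\ge1/2$, and $d^\star=d$. The normalizing constants of $\mu$ and $d$ have ratio at most $1+3p\le1+\kappa/8$. The ratios $d^\star/\mu$ at the optimal pairs are therefore at most $(1+\kappa/8)/(1-\kappa/8)$ at $x$, at most $1$ at the leaves, and at most $1+\kappa/8$ at $y$. Again $C^\star\le C$.

In both cases $g\asymp p/\zeta\asymp\Gamma$ and $\mu_\ell\le4p\lesssim\Gamma/\bar\tau$. Since $\Phi\asymp\bar\tau\Gamma$, inequality (B.1) gives

$$
\mathcal R_T(C,\tau)\gtrsim H\min\Big\{\Gamma,\sqrt{S\Phi/T}\Big\}. \tag{B.2}
$$

For $2<C<96$, use the instances for $C=2$, which loses only a constant. For $C=1$, the right side is zero. So (B.2) holds for every $C\ge1$.

### B.3 Step 2: slow discovery

Assume $\tau\ge H$. Take a state $x$ and $n=S-1$ leaves, and put $m=\min\{1/(4Cn),\tau/(16T)\}$. Let $\mu$ give mass $m$ to each leaf, and let $\rho$ give mass $Cm$ to each leaf. Both put their remaining mass on $x$.

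Under every action, the state is redrawn from $\mu$ with probability $4/\tau$ and is otherwise unchanged. The reward is $\mathbf 1\{a=\omega_i\}$ at leaf $i$, where $\omega_i\in\{1,2\}$, and $0$ at $x$. Let $\pi_{\mathsf b}=\pi^\star$.

Since $(1-4/\tau)^\tau<1/4$, we have $t_{\mathsf{mix}}\le\tau$. The state occupancy of every policy is a mixture of $\rho$ and $\mu$, with weight $1/(1+4\gamma H/\tau)\ge1/5$ on $\rho$. As $\rho\le C\mu$, this gives $C^\star\le C$ and a loss of at least $HnCm\lambda/5$.

A given leaf is visited with probability at most $m+4Tm/\tau\le1/2$. If it is not visited, its hidden action remains uniform given the data. Thus $\mathbb E\lambda\ge1/4$, and

$$
\mathcal R_T(C,\tau)\gtrsim H\min\{1,SC\tau/T\}\qquad(\tau\ge H). \tag{B.3}
$$

### B.4 Step 3: unknown recovery

Take states $x,y$ and $n=S-2$ leaves. The hidden actions $\omega_1,\dots,\omega_n,\omega_y$ are uniform on $\mathcal A$. Put $p=\min\{1/(4H),Cn/(4T)\}$.

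- At $x$, action $1$ earns $1$ and moves to a uniform leaf with probability $p$, otherwise remaining at $x$. Other actions earn $0$ and remain at $x$.
- At leaf $i$, the reward is $1$. Action $\omega_i$ leads to $x$, and all others lead to $y$.
- At $y$, the reward is $0$. Action $\omega_y$ leads to $x$, and all others remain at $y$.

Away from $x$, the behavior policy plays the hidden action. At $x$, it plays action $1$ with probability $1/C$ and action $2$ otherwise. Lemma 1 applies with $o=x$ and $\zeta=1$, and $\mu\propto(1,p/C,0)$.

Take $\rho\propto(1,p,0)$, which is stationary for $\pi^\star$. Then $d^\star=\rho$, $V^\star(x)=H$, and $C^\star\le C(1+p/C)/(1+p)\le C$.

An action at a given leaf is observed with probability at most $Tp/(Cn)\le1/4$. Hence $\mathbb E\lambda\ge\frac34(1-1/A)\ge1/2$. The state $y$ is never visited. Conditionally on $\widehat\pi$ and $\omega_1,\dots,\omega_n$, Markov's inequality therefore gives $\widehat\pi(\omega_y\mid y)\le1/H$ with probability at least $1-H/A\ge1/2$.

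On this event, put $D=H-V^{\widehat\pi}\ge0$ and $\beta=\widehat\pi(1\mid x)$. The Bellman equation gives $D(y)\ge1/(1-\gamma^2)\ge H/2$ and

$$
D(x)\ge1-\beta+\gamma(1-p)D(x)+\gamma^2\beta p\lambda D(y).
$$

Consequently $(1/H+p)D(x)\ge1-\beta+\beta p\lambda H/8\ge p\lambda H/8$, so $D(x)\ge p\lambda H^2/10$. Since $\rho(x)\ge1/2$,

$$
\mathcal R_T(C,\tau)\gtrsim H\min\{1,SCH/T\}. \tag{B.4}
$$

### B.5 Step 4: combining the three families

For $C\ge2$ we have $\Gamma=1$, so (B.2) gives the square-root term of the theorem. For $C<2$ it does so unless $\Gamma<\sqrt{S\Phi/T}$. In that case $\Phi\asymp\bar\tau\Gamma$ implies $\sqrt{S\Phi/T}\lesssim S\bar\tau/T\le SH/T$, and (B.4) supplies the term. Inequalities (B.3) and (B.4) give the remaining term. ∎

## C Analysis for the estimator (Theorem 2)

### C.1 Preliminary facts and additional notation

For a fixed instance $I$, write $C=C^\star$, $\tau=t_{\mathsf{mix}}$ and $\kappa=C-1$, and set

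$$
\alpha=\frac{S\iota}T,\qquad \eta=C\alpha(H+\tau),\qquad w(s,a)=\frac{d^\star(s,a)}{\mu(s,a)}\in[0,C].
$$

The following three lemmas are proved in Appendix D.

**Lemma 2.** *The true instance passes (4.1) and (4.2) with probability at least $1-\delta$.*

**Lemma 3.** *Suppose $I$ passes (4.1). Then $\sum_s\big(\sqrt{N(s)/T}-\sqrt{\mu(s)}\big)^2\lesssim\alpha\tau$. Moreover, there is a set $G\subseteq\mathcal S$ such that $N(s)\ge T\mu(s)/2>0$ on $G$, and*

$$
\mu(G^c)\lesssim\alpha\tau,\qquad \sum_{s\in G}\mu(s)P_{\mathsf b}(s,G^c)=\sum_{s\notin G}\mu(s)P_{\mathsf b}(s,G)\lesssim\alpha.
$$

**Lemma 4.** *The function $\Psi=w\,\psi_{V^\star}-\psi_{V^{\mathsf b}}$ satisfies*

$$
\mathbb E_\mu\Psi^2\lesssim\Phi(C,\tau)\,\iota^2+C^2H/T.
$$

Steps 1–3 are deterministic. They concern any two instances $I$ and $\widetilde I$ that share $\rho$ and pass both tests. A tilde marks the quantities of $\widetilde I$, and $G$ is the set that Lemma 3 gives for $I$. Sums written $\sum_G$ run over $s\in G$.

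### C.2 Step 1: comparing two surviving instances

Add (4.2) for $\widetilde I$ with $\varsigma=1$ to (4.2) for $I$ with $\varsigma=-1$. Since $(1+\varphi)^{-1}-1\le-\varphi+2\varphi^2$,

$$
\sum_sN(s)\big(K_s\varphi-\widetilde K_s\varphi-2K_s\varphi^2\big)\le22S\iota\qquad(\varphi\in\mathcal F).
$$

Now suppose that $\varphi/M\in\mathcal F$ and that $\widetilde K_s\varphi=0$ for every $s$. The class $\mathcal F$ is closed under multiplication by functions of $s$ bounded by one in absolute value. For $\lambda\in(0,1]$, multiply $\varphi/M$ by

$$
\lambda\,\mathrm{sign}(K_s\varphi)\,\frac{T\mu(s)}{2N(s)}\ \text{ on }G,\qquad 0\ \text{ off }G.
$$

This gives $\sum_G\mu|K_s\varphi|\le(2\lambda/M)\sum_G\mu K_s\varphi^2+44\alpha M/\lambda$. Optimizing over $\lambda$,

$$
\sum_G\mu\,|K_s\varphi|\lesssim\Big(\alpha\sum_G\mu\,K_s\varphi^2\Big)^{1/2}+\alpha M. \tag{C.1}
$$

We use (C.1) in two cases, which we treat together until the end of Step 2.

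- *Optimal case.* Set $(d,\rho_0,P_0,w_0)=(d^\star,\rho,P_\star,w)$. Let $V$ and $\widetilde V$ be the values of the same policy $\pi^\star$ in $I$ and $\widetilde I$. Let $E_s$ and $\widetilde E_s$ average over the transition from $(s,\pi^\star(s))$ in the two instances.
- *Behavior case.* Set $(d,\rho_0,P_0,w_0)=(\mu,\mu,P_{\mathsf b},1)$. Let $V$ and $\widetilde V$ be the values of the two behavior policies in their own instances. Set $E_s=K_s$ and $\widetilde E_s=\widetilde K_s$.

In both cases, $\mu(s)K_s[w_0\psi]=d(s)E_s\psi$ for any $\psi$, and $\widetilde K_s[w_0\psi]=0$ whenever $\widetilde E_s\psi=0$. Also $d(s)P_0(s,\cdot)\le C\mu(s)P_{\mathsf b}(s,\cdot)$, so Lemma 3 gives

$$
d(G^c)\lesssim C\alpha\tau,\qquad \sum_{s\in G}d(s)P_0(s,G^c)+\sum_{s\notin G}d(s)P_0(s,G)\lesssim C\alpha. \tag{C.2}
$$

Consider $\psi=cr+U(s')-U_0(s)$, where $c\in\{0,1\}$, $|U|,|U_0|\le H$, and $E_s\psi=0$ for all $s$. Put $e(s)=\widetilde E_s\psi$. For any $\vartheta:\mathcal S\to[0,1]$, apply (C.1) to $\varphi=\vartheta w_0(\psi-e)$ with $M\asymp CH$:

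$$
\sum_Gd\,\vartheta|e|\lesssim\Big(C\alpha\sum_Gd\,\vartheta^2(E_s\psi^2+e^2)\Big)^{1/2}+C\alpha H.
$$

Both $|\psi|$ and $|e|$ are at most $3H$. Choosing $\vartheta=|e|/(3H)$ shows that $X=\sum_Gd\,e^2$ satisfies $X/H\lesssim\sqrt{C\alpha X}+C\alpha H$. Solving this and substituting back gives

$$
\sum_Gd\,e^2\lesssim C\alpha H^2,\qquad
\sum_Gd\,\vartheta|e|\lesssim\Big(C\alpha\sum_Gd\,\vartheta^2E_s\psi^2\Big)^{1/2}+C\alpha H. \tag{C.3}
$$

### C.3 Step 2: linearizing the value difference

Put $Z=\widetilde V-V$ and $e(s)=\widetilde E_s\psi_V$. We prove that

$$
\Big|\frac{\langle\rho_0,Z\rangle}H-\sum_Gd\,e\Big|\lesssim\eta,\qquad \langle d,Z^2\rangle\lesssim H^2\eta. \tag{C.4}
$$

**Step 2.1: restricting to $G$.** Let $\widetilde P_0$ be the state kernel associated with $\widetilde E_s$. Then $Z=e+\gamma\widetilde P_0Z$. Setting $\bar Z=Z\mathbf 1_G$ and $\xi=\mathcal D\bar Z$, we have

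$$
\xi=\mathbf 1_G\big(e+\gamma(\widetilde P_0-P_0)Z\big)+\chi,\qquad
\chi=\gamma\mathbf 1_GP_0(Z\mathbf 1_{G^c})-\gamma\mathbf 1_{G^c}P_0\bar Z. \tag{C.5}
$$

By (C.2) and (A.2),

$$
\langle d,|\chi|\rangle\lesssim\eta,\qquad
\rho_0(G^c)=H\langle d,\mathcal D\mathbf 1_{G^c}\rangle\le d(G^c)+H\sum_{s\notin G}d(s)P_0(s,G)\lesssim\eta. \tag{C.6}
$$

Let $Y$ be the fixed point of the monotone contraction $Y\mapsto\min\{H,|\xi|+\gamma P_0Y\}$. The function $|\bar Z|$ is a subsolution, so

$$
|\bar Z|\le Y\le H,\qquad 0\le\mathcal DY\le|\xi|.
$$

Define $\mathcal E=\langle d,Y|\xi|\rangle$. Applying (A.2) to $\bar Z$ gives

$$
\langle d,\bar Z^2\rangle\le2H\mathcal E,\qquad \langle d,\mathrm{Var}_{P_0}\bar Z\rangle\le4\mathcal E,
$$

where $\mathrm{Var}_{P_0}$ is the variance over the next state. Together with (C.2), this yields $\sum_Gd\,\mathrm{Var}_{P_0}Z\lesssim\mathcal E+C\alpha H^2$. Now (C.3), applied to $\psi=Z(s')-P_0Z(s)$ with $\vartheta=1$, gives

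$$
R:=\sum_Gd\,\big|(\widetilde P_0-P_0)Z\big|\lesssim\sqrt{C\alpha\mathcal E}+\eta. \tag{C.7}
$$

**Step 2.2: a weighted variance bound.** Put $\sigma^2(s)=E_s\psi_V^2$. We claim that

$$
\langle d,Y^2\sigma^2\rangle\le8H^2\mathcal E. \tag{C.8}
$$

The proof is the classical martingale argument for Carleson embedding. Convexity gives $(r+\gamma V')^2\le H+\gamma V'^2$. Hence $\sigma^2\le H-\mathcal D(V^2)$, and so $\mathcal D^{-1}\sigma^2\le H^2$.

Run a $P_0$-chain $(x_t)$ from $\rho_0$, killing it after each step with probability $1-\gamma$. All functions vanish after the killing. Let $F=\sum_t\mathcal DY(x_t)$. Then $Y(x_t)\le\mathbb E[F\mid x_0,\dots,x_t]$, and

$$
\mathbb EF^2\le2\,\mathbb E\sum_tY(x_t)\,\mathcal DY(x_t)\le2H\mathcal E.
$$

Let $M_t=\max_{j\le t}Y(x_j)^2$, with $M_{-1}=0$. Doob's inequality gives $\mathbb EM_\infty\le8H\mathcal E$. Therefore

$$
H\langle d,Y^2\sigma^2\rangle\le\mathbb E\sum_tM_t\sigma^2(x_t)=\mathbb E\sum_j(M_j-M_{j-1})\sum_{t\ge j}\sigma^2(x_t)\le H^2\,\mathbb EM_\infty,
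$$

which proves (C.8).

**Step 2.3: bounding $\mathcal E$.** Apply (C.3) to $\psi_V$ with $\vartheta=Y/H$. Together with (C.5)–(C.8), this gives

$$
\mathcal E\le\sum_Gd\,Y|e|+HR+H\langle d,|\chi|\rangle\lesssim H\sqrt{C\alpha\mathcal E}+H\eta.
$$

Thus $\mathcal E\lesssim H\eta$ and $R\lesssim\eta$. Finally,

$$
\Big|\frac{\langle\rho_0,Z\rangle}H-\langle d,\xi\rangle\Big|\le\rho_0(G^c),\qquad \langle d,Z^2\rangle\le2H\mathcal E+H^2d(G^c).
$$

With (C.2), (C.5) and (C.6), these inequalities prove (C.4).

### C.4 Step 3: cancelling the first-order errors

Let $e_\star$ and $e_{\mathsf b}$ be the functions $e$ of Step 2 in the two cases. Consider

$$
\varphi=w(\psi_{V^\star}-e_\star)-(\psi_{V^{\mathsf b}}-e_{\mathsf b}).
$$

It belongs to $M\mathcal F$ with $M\asymp CH$. It satisfies $\widetilde K_s\varphi=0$ and $\mu(s)K_s\varphi=\mu(s)e_{\mathsf b}(s)-d^\star(s)e_\star(s)$. The first bound in (C.3) gives

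$$
\sum_G\mu K_s\varphi^2\lesssim\mathbb E_\mu\Psi^2+C^2\alpha H^2.
$$

By (C.1) and Lemma 4,

$$
\Big|\sum_Gd^\star e_\star-\sum_G\mu\,e_{\mathsf b}\Big|\lesssim\sqrt{\alpha\,\mathbb E_\mu\Psi^2}+\eta\lesssim\frac{\mathsf{err}(I)}H.
$$

Write $Z_{\mathsf b}=\widetilde V^{\mathsf b}-V^{\mathsf b}$. Using (C.4) in both cases, we conclude that

$$
\big|\widetilde V^{\pi^\star}(\rho)-V^{\pi^\star}(\rho)-\langle\mu,Z_{\mathsf b}\rangle\big|\lesssim\mathsf{err}(I). \tag{C.9}
$$

### C.5 Step 4: completing the proof

Work on the event of Lemma 2. Let $I$ be the true instance and $\widetilde I$ the selected one, so that $\mathsf{err}(\widetilde I)\le2\,\mathsf{err}(I)$. Since $\widehat\pi$ is optimal in $\widetilde I$,

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\le\big[V^{\pi^\star}(\rho)-\widetilde V^{\pi^\star}(\rho)\big]+\big[\widetilde V^{\widehat\pi}(\rho)-V^{\widehat\pi}(\rho)\big].
$$

Apply (C.9) to the first bracket, and to the second with the two instances exchanged. The sum is at most

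$$
\langle\widetilde\mu-\mu,Z_{\mathsf b}\rangle+O(\mathsf{err}(I)).
$$

Lemma 3 gives $\|\sqrt\mu-\sqrt{\widetilde\mu}\|_2^2\lesssim\eta+\widetilde\eta$ for the state marginals. By Cauchy–Schwarz and the second bound in (C.4),

$$
|\langle\widetilde\mu-\mu,Z_{\mathsf b}\rangle|\le\big\|\sqrt\mu-\sqrt{\widetilde\mu}\big\|_2\sqrt{2\langle\mu+\widetilde\mu,Z_{\mathsf b}^2\rangle}\lesssim H(\eta+\widetilde\eta)\lesssim\mathsf{err}(I).
$$

This proves Theorem 2. ∎

## D Auxiliary lemmas for Theorem 2

### D.1 Proof of Lemma 2

Fix $s$, and note that $f_s-P_{\mathsf b}f_s=\mathbf 1_s-\mu(s)$. In particular, $m_s>0$. For $|\lambda|\le1/(2m_s)$, put $g=1+\lambda(f_s(s)-f_s)$. Then $1/2\le g\le3/2$ and $g(s)=1$, so

$$
\log\frac{P_{\mathsf b}g}{g}\le\frac{\lambda(\mathbf 1_s-\mu(s))}{g}\le\lambda(\mathbf 1_s-\mu(s))+2\lambda^2m_s\mu(s).
$$

The Donsker–Varadhan martingale $\prod_{t<T}g(s_{t+1})/P_{\mathsf b}g(s_t)$ has mean one and is at least

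$$
\tfrac13\exp\big\{\lambda(T\mu(s)-N(s))-2\lambda^2m_sT\mu(s)\big\}.
$$

The exponent therefore exceeds $\iota$ with probability at most $3e^{-\iota}$. Take both signs of $\lambda$, with

$$
|\lambda|=\min\Big\{\frac1{2m_s},\sqrt{\frac{\iota}{2m_sT\mu(s)}}\Big\}.
$$

A union bound over $s$ shows that (4.1) fails with probability at most $6Se^{-\iota}\le\delta/2$.

For fixed $\varphi$ and $\varsigma$, the exponential of the left side of (4.2) has mean at most one, because $1+x\le e^x$. Round the $8S$ real parameters of $\varphi$ to multiples of $1/T$. This leaves at most $A^S(3T)^{8S}$ functions. By a union bound, all of them satisfy (4.2) with right side $8S\iota$, except with probability $\delta/2$. Rounding changes $\varphi$ by at most $1/T$, and hence changes the left side by at most $6\le3S\iota$. ∎

### D.2 Proof of Lemma 3

For $x,y\ge0$ we have $(\sqrt x-\sqrt y)^2\le|x-y|$, and also $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ when $y>0$. Use the first bound if $T\mu(s)\le m_s\iota$ and the second otherwise. Then (4.1) gives $\big(\sqrt{N(s)}-\sqrt{T\mu(s)}\big)^2\le25m_s\iota$. The first claim follows from (A.1).

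For a recurrent state $s$, let $h(x,s)$ be the expected time to hit $s$ from $x$, and put $h(s)=\max_xh(x,s)$. Optional stopping gives $f_s(s)-f_s(x)=\mu(s)h(x,s)$. Consequently

$$
\mu(s)h(s)=m_s\le2\tau,\qquad \mu(s)\sum_{s'}P_{\mathsf b}(s,s')h(s',s)=1-\mu(s).
$$

The second identity is Kac's formula. Since $h(s)\le h(s')+h(s',s)$, summing over recurrent states yields

$$
\sum_{s,s'}\mu(s)P_{\mathsf b}(s,s')\big(h(s)-h(s')\big)_+\le S.
$$

Let $G_z$ be the set of recurrent states with $h(s)\le z$. The left side above is the integral over $z\ge0$ of the stationary flow from $G_z^c$ into $G_z$. Hence, for some $z\in[T/(128\iota),T/(64\iota)]$, this flow is at most $128\alpha$.

Take $G=G_z$. The reverse flow is the same by stationarity. Outside $G$ we have $\mu(s)\le2\tau/z$, so $\mu(G^c)\le256\alpha\tau$. On $G$ we have $m_s\iota\le T\mu(s)/64$, so (4.1) gives $N(s)\ge T\mu(s)/2$. ∎

### D.3 Proof of Lemma 4

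Set

$$
t_0=\tau\lceil\log_2T\rceil,\qquad L=\min\{H,t_0\},\qquad \theta=\min\{\kappa,1/H\},
$$

$$
\Gamma_L=\min\{1,\kappa+L\theta\},\qquad \Lambda=L\Gamma_L+H/T.
$$

By (A.1) and $T\ge4$, we have $\mathrm{sp}(V^{\mathsf b})\le L$.

**The remainder is nearly stationary.** The measure $\nu=C\mu-d^\star$ on pairs is nonnegative and has mass $\kappa$. Stationarity of $\mu$ gives

$$
\mathbb E_\nu[y'-y]=-\mathbb E_{d^\star}[y'-y]=\frac{\langle\rho-d^\star P_\star,y\rangle}H.
$$

The first expression is at most $\kappa\,\mathrm{sp}(y)$ in absolute value, and the last is at most $\mathrm{sp}(y)/H$. Hence

$$
\big|\mathbb E_\nu[y'-y]\big|\le\theta\,\mathrm{sp}(y). \tag{D.1}
$$

Let $\bar\nu=\kappa\mu+\nu$ if $\kappa\le1$, and $\bar\nu=\mu+d^\star$ otherwise. Then $|d^\star-\mu|\le\bar\nu$, the mass of $\bar\nu$ is $2\min\{\kappa,1\}$, and (D.1) holds for $\bar\nu$ as well.

**The behavior policy's loss is close to its minimum.** Put $W=V^\star-V^{\mathsf b}\in[0,H]$, $W_0=\min W$ and $u=W-W_0$. We claim that

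$$
W_0\le H\Gamma_L,\qquad \langle\mu,u\rangle\le3\Lambda. \tag{D.2}
$$

We have $\mathbb E_\mu\psi_{V^{\mathsf b}}=0$ and $-\psi_{V^{\mathsf b}}\le1+V^{\mathsf b}(s)-V^{\mathsf b}(s')$. So (D.1) gives

$$
\frac{W_0}H\le\frac{\langle\rho,W\rangle}H=\mathbb E_{d^\star}\psi_{V^{\mathsf b}}=-\mathbb E_\nu\psi_{V^{\mathsf b}}\le\kappa+L\theta.
$$

Together with $W_0\le H$, this is the first claim.

For the second, suppose first that $t_0\le H$. Bellman optimality gives $W\ge\gamma P_{\mathsf b}W$. Iterating $t_0$ times at a minimizer of $W$ yields $W_0\ge\gamma^{t_0}(\langle\mu,W\rangle-H/T)$. Since $\gamma^{-t_0}\le4^{t_0/H}\le1+3t_0/H$,

$$
\langle\mu,u\rangle\le3t_0W_0/H+H/T\le3\Lambda.
$$

If $t_0>H$, then $L=H$ and $\Gamma_L\ge\min\{1,\kappa H\}$. Actions other than those of $\pi^\star$ have $\mu$-mass at most $\kappa$, so

$$
\langle\mu,W\rangle=H\,\mathbb E_\mu[V^\star(s)-Q^\star(s,a)]\le\kappa H^2.
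$$

Also $\langle\mu,W\rangle\le H$. Thus $\langle\mu,u\rangle\le L\Gamma_L$, and (D.2) follows.

**Truncation.** The function $V^\star$ may have span of order $H$, so we cut it at the level $c=W_0+\max V^{\mathsf b}+L$. The function $U=\min\{V^\star,c\}$ takes values in $[c-2L,c]\cap[0,H]$. Decompose

$$
\Psi=w(\psi_{V^\star}-\psi_U)+(w-1)\psi_U+(\psi_U-\psi_{V^{\mathsf b}}). \tag{D.3}
$$

We bound the three terms under $d^\star$, $\bar\nu$ and $\mu$, respectively.

*First term.* Let $z=V^\star-U=(V^\star-c)_+$. Then $z\le u$, and $z-\gamma P_\star z\le1$ wherever $z>0$. Convexity and (A.2) give

$$
\mathbb E_{d^\star}(\psi_{V^\star}-\psi_U)^2=\mathbb E_{d^\star}(\gamma z'-z)^2\le\gamma\,\mathbb E_{d^\star}(z'-z)^2+\frac{\langle d^\star,z^2\rangle}H\le2\langle d^\star,z\rangle.
$$

By (D.2) and $d^\star\le C\mu$, this is $O(\min\{H,C\Lambda\})$.

*Second term.* For every action, Bellman optimality gives $\mathbb E[V^\star(s')\mid s,a]\le V^\star(s)+1$. The same therefore holds for $U$. Put $y=c-U\in[0,2L]$. From $(y'-y)^2=(y'^2-y^2)+2y(U'-U)$ and (D.1),

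$$
\mathbb E_{\bar\nu}(U'-U)^2\le4L^2\theta+8L\min\{\kappa,1\}.
$$

Since $|\psi_U|\le|U'-U|+1$ and $L\theta\le1$, we obtain $\mathbb E_{\bar\nu}\psi_U^2\lesssim L\Gamma_L$.

*Third term.* Put $f=\max V^{\mathsf b}+L-V^{\mathsf b}\in[L,2L]$ and

$$
v=U-V^{\mathsf b}-W_0=\min\{u,f\}\in[0,2L].
$$

On $\{u\le f\}$, we have $P_{\mathsf b}v-v\le P_{\mathsf b}W-W\le P_{\mathsf b}W/H$. On $\{u>f\}$, we have $P_{\mathsf b}v-v\le P_{\mathsf b}f-f\le1$, and this set has $\mu$-mass at most $\langle\mu,u\rangle/L$. By stationarity and (D.2),

$$
\mathbb E_\mu(v'-v)^2=2\big\langle\mu,(2L-v)(P_{\mathsf b}v-v)\big\rangle\le\frac{4L\langle\mu,W\rangle}H+4\langle\mu,u\rangle\lesssim\Lambda.
$$

Now $\psi_U-\psi_{V^{\mathsf b}}=(v'-v)-(v'+W_0)/H$, and $0\le v+W_0\le W\le H$. The last summand therefore has second moment at most $\langle\mu,W\rangle/H\lesssim\Lambda$. Hence $\mathbb E_\mu(\psi_U-\psi_{V^{\mathsf b}})^2\lesssim\Lambda$.

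**Conclusion.** Pointwise, $\mu w^2\le Cd^\star$ and $\mu(w-1)^2\le C\bar\nu$. So (D.3) gives

$$
\mathbb E_\mu\Psi^2\lesssim C\min\{H,C\Lambda\}+C\Lambda\lesssim C\min\{H,CL\}\,\Gamma_L+\frac{C^2H}T.
$$

The last step holds because either $C\le2$ or $\Gamma_L=1$. Finally, $L\lesssim\bar\tau\iota$, so $\min\{H,CL\}\lesssim\iota\min\{H,C\tau\}$ and $\Gamma_L\lesssim\iota\Gamma$. This proves the lemma. ∎
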